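\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,paralist,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\O{\mathcal{O}}
\def\cL{\mathcal{L}}
\def\w{\mathbf{w}}
\def\u{\mathbf{u}}
\def\z{\mathbf{z}}
\def\e{\mathbf{e}}
\def\g{\mathbf{g}}
\def\br{\mathbf{r}}
\def\one{\mathbf{1}}
\def\be{\bar\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Finite-sum Coupled Compositional Optimization with Linear Outer Gradients: A Square-root Dependence on the Number of Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-sum coupled compositional optimization (FCCO) minimizes $\frac1m\sum_{i=1}^m f_i(g_i(\w))$ from noisy evaluations of the inner functions. The MSVR estimator finds an $\epsilon$-stationary point with $\O(m\epsilon^{-3})$ queries, and Jiang et al.\ (2026) state that the factor $m$ disappears when the gradients $\nabla f_i$ are linear. We determine how much linearity helps once the noise level $\sigma$ of the inner values is taken into account. For $f_i=\frac12\|\cdot\|^2$, with the other constants normalized, the dimension-free sample complexity is $\widetilde\Theta(\sigma\min\{\sqrt m,\sigma\}\epsilon^{-3})$. Thus a bound that is free of $m$ must be quadratic in $\sigma$, and a bound that is linear in $\sigma$, as for a single block, must contain $\sqrt m$. The upper bound comes from an estimator that corrects only the part of the tracking error seen by the Jacobian. The lower bound holds for all randomized algorithms. It uses a smooth objective that detects which blocks produced a descent direction and makes them uninformative about the next one.
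\end{abstract}

\section{Introduction}
We study the Finite-sum Coupled Compositional Optimization (FCCO) problem \citep{wang22} in the basic case of linear outer gradients, $\nabla f_i(\u)=\u$:
\begin{equation}\label{p}
\min_{\w\in\R^d}F(\w):=\frac1m\sum_{i=1}^m f_i(g_i(\w))=\frac1{2m}\sum_{i=1}^m\|g_i(\w)\|^2 .
\end{equation}
Each block $g_i:\R^d\to\R^p$ is observed through unbiased samples of its value and its Jacobian, and the sampled values have variance at most $\sigma^2$.

The MSVR estimator of \citet{jiang22,jiang26} maintains a table of estimates of all $m$ blocks. With one probe per step, averaging weight $\beta$ and steps of length $\eta$, Lemma~2 of \citet{jiang26} gives a steady-state squared error of $\O(\beta\sigma^2+m^2\eta^2/\beta)$ per block. Tuning $\beta$ and $\eta$ leads to a complexity of $\O(m\sigma\epsilon^{-3})$, which is $m$ times the rate for a single block.

For linear $\nabla f_i$, Theorem~4 of \citet{jiang26} states a complexity of $\O(\epsilon^{-3})$. Its proof bounds $\nabla f_i$ at a raw sample by the Lipschitz constant of $f_i$. In problem~\eqref{p} that constant must then be at least as large as the noise, so the cost of the noise is hidden. If the gradient is estimated by multiplying independent samples of the Jacobian and the value, the cost is $\O(\sigma^2\epsilon^{-3})$. Neither bound matches the single-block rate, which suggests the following question: \emph{with linear outer gradients, can $m$ blocks be handled as cheaply as one?}

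We show that they cannot, and we find the exact loss up to logarithmic factors. Our contributions are:
\begin{compactitem}
\item We give a Jacobian-filtered estimator that reduces the complexity to $\O(\sqrt m\,\sigma\epsilon^{-3})$ for $m\le\sigma^2$. This improves on both bounds above when $1\ll m\ll\sigma^2$.
\item We prove that every randomized algorithm needs $\Omega(\sigma\min\{\sqrt m,\sigma\}\epsilon^{-3}/\log^2(1/\epsilon))$ queries. The algorithm may choose its blocks adaptively, query any points, and use unlimited memory.
\end{compactitem}
Table~\ref{tab} compares these results with the earlier rates.

\begin{table}[t]
\caption{Sample complexities for problem~\eqref{p} under average smoothness.}\label{tab}
\centering
\begin{tabular}{llc}
\toprule
Method & Complexity & At $m=\sigma$\\
\midrule
MSVR \citep{jiang22,jiang26}, tuned & $\O(m\sigma\epsilon^{-3})$ & $\sigma^2\epsilon^{-3}$\\
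Double sampling with SPIDER & $\O(\sigma^2\epsilon^{-3})$ & $\sigma^2\epsilon^{-3}$\\
\midrule
\textbf{Theorem~\ref{thm:up}} & $\O(\sigma\min\{\sqrt m,\sigma\}\epsilon^{-3})$ & $\sigma^{3/2}\epsilon^{-3}$\\
\textbf{Theorem~\ref{thm:low}} (any algorithm) & $\widetilde\Omega(\sigma\min\{\sqrt m,\sigma\}\epsilon^{-3})$ & $\sigma^{3/2}\epsilon^{-3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
We first discuss known complexity bounds and then the techniques that we borrow.

\subsection{Complexity of Compositional Optimization}
\paragraph{Upper bounds.} For one block, nested variance reduction attains $\O(\epsilon^{-3})$ \citep{zhang21}. For FCCO, \citet{wang22} obtained $\O(m\epsilon^{-4})$, which MSVR lowered to $\O(m\epsilon^{-3})$. Multilevel Monte Carlo avoids $m$ at the slower rate $\widetilde\O(\epsilon^{-4})$ \citep{hu21,sen26}, and extrapolation helps when the outer functions have more derivatives \citep{he23}. Double sampling for squared expectations goes back at least to \citet{baird95}.

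\paragraph{Lower bounds.} \citet{carmon20} developed chain constructions for non-convex problems. \citet{arjevani23} extended them to prove the $\Omega(\epsilon^{-3})$ bound under average smoothness, which does not involve blocks. \citet{wang25} proved lower bounds that grow with $m$ for convex FCCO, within an abstract update scheme. We know of no earlier published lower bound for problem~\eqref{p} in which the coefficient of $\epsilon^{-3}$ grows with $m$.

\subsection{Techniques}
Our estimator adapts the correction step of multiaccuracy boosting \citep{hebert18,kim19} to a moving target, and our outer loop is normalized SPIDER \citep{fang18}. In the lower bound, hidden directions and radial truncation come from \citet{carmon20}, and Bernoulli hiding from \citet{arjevani23}. Spreading a direction weakly over all components also underlies the finite-sum bound of \citet{peng26}. Tracing the data behind an answer and then excluding them is the strategy of \citet{hardt14} and \citet{steinke15} in adaptive data analysis. Our tracer uses likelihood scores, as in \citet{cai23}, and one step uses the primal--dual witness argument for the Lasso \citep{wainwright09}. The additional difficulty here is that the adversary is a fixed smooth function. An algorithm can differentiate it and can return to earlier points.

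\section{Jacobian-filtered Estimator for Non-convex FCCO}
This section fixes the model and presents the upper bound. All proofs are in the appendix.

\subsection{Notations and Assumptions}
The samples $g_i(\cdot;\xi)$ are continuously differentiable, with Jacobians $J_i(\cdot;\xi)\in\R^{p\times d}$, and $J_i$ is the Jacobian of $g_i$. Matrices carry the operator norm. We use the multi-point oracle of \citet{arjevani23}, which covers MSVR, its single-point variant, and double sampling.

\begin{definition}
In one call, an algorithm chooses a block $i\in[m]$ and finitely many points. A fresh $\xi$ is drawn, and $(g_i(\w;\xi),J_i(\w;\xi))$ is returned at each chosen point. Every point counts as one query. The sample complexity is the number of queries needed to output $\widehat\w$ with $\E\|\nabla F(\widehat\w)\|\le\epsilon$.
\end{definition}

\begin{ass}\label{a1} (Initial value) $F(0)\le1$.\end{ass}
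\begin{ass}\label{a2} (Bounded moments) The samples $g_i(\w;\xi)$ and $J_i(\w;\xi)$ are unbiased, and
\[\E\|g_i(\w;\xi)-g_i(\w)\|^2\le\sigma^2,\qquad \E\|J_i(\w;\xi)\|^2\le1 .\]
\end{ass}
\begin{ass}\label{a3} (Average Lipschitz continuity and smoothness)
\[\E\|g_i(\w;\xi)-g_i(\w';\xi)\|^2\le\|\w-\w'\|^2,\qquad \E\|J_i(\w;\xi)-J_i(\w';\xi)\|^2\le\|\w-\w'\|^2 .\]
\end{ass}
\textbf{Remark:} A quadratic is not globally Lipschitz, so Assumption~\ref{a1} replaces the usual Lipschitz condition on $f_i$. The case $\sigma\gg1$ describes samples whose noise is large compared with the residuals $g_i(\w)$.

For tables $\u=(\u^1,\dots,\u^m)$ we use the norm $\|\u\|^2=\frac1m\sum_i\|\u^i\|^2$ and write $J(\w)^*\u=\frac1m\sum_iJ_i(\w)^\top\u^i$. With $\g=(g_1,\dots,g_m)$, we have $F=\frac12\|\g\|^2$, $\nabla F=J^*\g$ and $\|J^*\|\le1$.

\subsection{The Proposed Estimator}
MSVR makes the whole error $\e_t=\u_t-\g(\w_t)$ small. For problem~\eqref{p}, the gradient is affected only by $J(\w_t)^*\e_t$. This vector is an average over blocks, so every sample helps to estimate it. We estimate its negative and send the result back through the Jacobians:
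\begin{equation}\label{est}
\begin{split}
\br_t&=\frac1{mb}\sum_{i=1}^m\sum_{l=1}^bJ_i(\w_t;\xi^1_{il})^\top\big(g_i(\w_t;\xi^2_{il})-\u_t^i\big),\\
\u_{t+1}^i&=\u_t^i+\underbrace{\beta J_i(\w_t;\xi^3_i)\,\br_t}_{\text{filtered correction}}+\frac1b\sum_{l=1}^b\big(g_i(\w_{t+1};\xi^4_{il})-g_i(\w_t;\xi^4_{il})\big).
\end{split}
\end{equation}
All samples are independent and are drawn after $\w_{t+1}$ is chosen.

\begin{lemma}\label{lem:track}
Under Assumptions~\ref{a2} and~\ref{a3}, for $0\le\beta\le1$,
\[\E\|\e_{t+1}\|^2\le\E\|\e_t\|^2-\beta\,\E\|J(\w_t)^*\e_t\|^2+\frac{\beta^2(\sigma^2+\E\|\e_t\|^2)}{mb}+\frac{\E\|\w_{t+1}-\w_t\|^2}{b}.\]
\end{lemma}
\textbf{Remark:} A block-wise moving average would give the noise term $\beta^2\sigma^2/b$. Here it is smaller by a factor $m$, and balancing $\beta$ turns this into a gain of $\sqrt m$.

\subsection{The Proposed Method}
Let $\Gamma=\sigma\min\{\sqrt m,\sigma\}$ and let $C_0$ be a large universal constant. Set
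\[\eta=\frac\epsilon{16},\qquad T=\Big\lceil\frac{64}{\epsilon^2}\Big\rceil,\qquad\beta=\frac{\sqrt m\,\epsilon}\sigma,\qquad b=\Big\lceil\frac{C_0}\beta\Big\rceil .\]
A \emph{draw} consists of a uniform block $i$ and independent samples $\xi,\xi'$. It defines
\[\widehat\z_t=J_i(\w_t;\xi)^\top\u_t^i\quad\text{if }m\le\sigma^2,\qquad \widehat\z_t=J_i(\w_t;\xi)^\top g_i(\w_t;\xi')\quad\text{if }m>\sigma^2 .\]
In a difference $\widehat\z_t-\widehat\z_{t-1}$, both terms use the same draw. The method is Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Jacobian-filtered method}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\w_1=0$. If $m\le\sigma^2$, let each $\u_1^i$ average $\lceil C_0\sigma^2/\beta\rceil$ samples of $g_i(0)$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE If $\lceil1/\epsilon\rceil$ divides $t-1$, let $\z_t$ average $\widehat\z_t$ over $\lceil C_0\Gamma/\epsilon^2\rceil$ fresh draws.
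\STATE Otherwise, let $\z_t-\z_{t-1}$ average $\widehat\z_t-\widehat\z_{t-1}$ over $\lceil C_0\Gamma/\epsilon\rceil$ fresh draws.
\STATE Set $\w_{t+1}=\w_t-\eta\z_t/\|\z_t\|$, with $0/0=0$. If $m\le\sigma^2$, compute $\u_{t+1}$ by~\eqref{est}.
\ENDFOR
\STATE Return a uniformly chosen point among $\w_1,\dots,\w_T$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:up}
Let $1\le\sigma\le1/\epsilon$. Under Assumptions~\ref{a1}--\ref{a3}, Algorithm~\ref{alg} finds an $\epsilon$-stationary point with $\O(\sigma\min\{\sqrt m,\sigma\}\epsilon^{-3})$ queries.
\end{thm}
\textbf{Remark:} For $m\le\sigma^2$ the method visits all blocks between two parameter updates, and these queries are counted. For $m>\sigma^2$ it is standard double sampling. We prove this case too, because the argument of \citet{jiang26} treats a stored entry $\u^i_{t-1}$ as a sample from step $t-1$, although block $i$ may not have been probed at that step.

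\section{Lower Bound for Linear Outer Gradients}
We now show that Theorem~\ref{thm:up} can be improved by at most a logarithmic factor.

\begin{thm}\label{thm:low}
There is a universal $c>0$ with the following property. Let $m\ge1$, $0<\epsilon\le c$, $L=\log(1/\epsilon)$ and $1\le\sigma\le c/(\epsilon L)$. For every randomized algorithm that makes at most
\[c\,\frac{\sigma\min\{\sqrt m,\sigma\}}{\epsilon^3L^2}\]
queries, there is a finite-dimensional instance of~\eqref{p} satisfying Assumptions~\ref{a1}--\ref{a3} on which $\|\nabla F(\widehat\w)\|>2\epsilon$ with probability at least $3/4$.
\end{thm}
\textbf{Remark:} For exponents $a,a'\ge0$, a complexity of $\widetilde\O(m^a\sigma^{a'}\epsilon^{-3})$ is therefore attainable throughout this range if and only if $a'\ge1$ and $2a+a'\ge2$. Necessity follows by taking $m=1$ and $m=\sigma^2$.

\subsection{Idea of the Construction}
The objective is a chain of \emph{levels}, grouped into \emph{segments} of $K\approx\min\{\sqrt m,\sigma\}$ levels. In every segment, each block has a secret offset of norm about $\sqrt K\epsilon$, called its \emph{key}. The noise hides a key for about $\sigma^2/(K\epsilon^2)$ queries.

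About $K$ keys are needed to find the descent direction at one level. A \emph{tracer} reads from the query point which keys were used. The chain then continues along a branch labelled by this set of blocks, and on that branch their Jacobians say nothing about the next level. An algorithm may combine several branches, so the tracer also detects the branches that were used and inherits their labels. Ignoring logarithms, a segment then costs $K^2$ keys. There is room for $1/(\sigma\epsilon)$ segments, which gives $\sigma K\epsilon^{-3}$ queries.

The gradient of the tracer would expose its secrets. We therefore make it locally constant at almost all queries, which forces its effect on a smooth objective to be tiny. An \emph{amplifier} enlarges this effect in $\O(L)$ steps without exposing other branches.

\subsection{The Hard Instance}
\paragraph{Parameters.} Fix a small universal $\delta>0$. The letter $C$ denotes universal constants independent of $\delta$. Set
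\[\kappa=\frac\delta{400},\quad\be=\frac{4\epsilon}\kappa,\quad K=\lceil\min\{\sqrt m,\sigma\}\rceil,\quad K_0=\frac{\kappa^2K}{400},\quad\Lambda=\frac{2\sigma}K\ge1,\quad Q=\lceil\epsilon^{-5}\rceil .\]
Let $\ell=\O(L)$ be the least integer with $2^{2-\ell}Q^{50}\le1/Q$, and put
\[\gamma_t=2^{1-t}Q^{50}\ \ (1\le t<\ell),\qquad\gamma_\ell=0,\qquad\tau_t=\kappa(\gamma_t+1/Q).\]
There are $M=\lfloor c_1/(\epsilon\sigma L)\rfloor$ segments and $N=MK$ levels, and level $k$ lies in segment $j(k)=\lceil k/K\rceil$. We choose $c_1=c_1(\delta)$ so small that
\begin{equation}\label{budget}\be N(\ell+\Lambda)\le\delta .\end{equation}
The constant $c\le c_1$ is chosen last, so $M\ge1$ and $\epsilon$ is as small as needed.

Let $\psi$ be a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi(r)=\psi(r+1)-\psi(r)$ and $\varpi(r)=\psi(r+2)-\psi(r-1)$.

We equip $\R^D$ and $\mathbb C^D$ with $\ip{x}{x'}=D^{-1}\operatorname{Re}\sum_lx_l\overline{x'_l}$, which is Euclidean after rescaling. Products and scalar functions of vectors act coordinatewise, and $\iota=\sqrt{-1}$. The dimension $D$ will be large, and $o(1)$ refers to $D\to\infty$ with $m,\sigma,\epsilon$ fixed.

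The variable is $\w=(x,s)$, with a \emph{clock} $s\in\R$ and \emph{registers} $x_{k,t}\in\R^D$ for $k\in[N]$, $t\in[\ell]$. The truncated registers are
\[\bar x_{k,t}=R_t\,\rho(x_{k,t}/R_t),\qquad\rho(x')=\frac{x'}{\|x'\|}\int_0^{\|x'\|}(1-\psi(r-1))\,dr,\]
where $R_1=4$ and $R_t=1/\epsilon$ for $t>1$. The map $\rho$ is the identity on the unit ball and has norm at most $2$. Its Jacobian has norm at most $1$ and is $C$-Lipschitz.

\paragraph{Hidden vectors.} A \emph{label} is a set $A\subseteq[m]$. Let $U_k(A)=\emptyset$ if $k$ is the first level of a segment or if $|A|>m/2$, and let $U_k(A)=A$ otherwise. A pair $(i,A)$ is \emph{admissible} at level $k$ if $i\notin U_k(A)$.

Draw the following vectors independently, with i.i.d.\ coordinates. The vectors $v_{k,t}$, $n_{k,t,A}$ and $\nu_{k,i,A}$ are standard Gaussian, $\alpha_{k,i}$ is uniform modulo $2\pi$, and $\zeta_{j,i}$ has independent standard Gaussian real and imaginary parts. Define
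\begin{align*}
h_{k,t,A}&=n_{k,t,A}+\gamma_tv_{k,t},&\mu_{k,i,A}&=e^{\iota(\alpha_{k,i}-\nu_{k,i,A})},\\
\theta_{j,i}&=\sqrt K\zeta_{j,i}+\sum_{k:j(k)=j}e^{\iota(\alpha_{k,i}+v_{k,1})},&\omega_{k,i}&=\frac1{\sqrt K}\operatorname{Re}\big(\iota\,\overline{\zeta_{j(k),i}}\,e^{\iota(\alpha_{k,i}+v_{k,1})}\big),\\
\varphi_{k,A}&=\frac1m\sum_{i\notin U_k(A)}\operatorname{Im}\big(\theta_{j(k),i}\,\overline{\mu_{k,i,A}}\big).
\end{align*}
The $h$ are the branch directions and the $\theta$ are the keys. The $\mu$ will appear in the Jacobians, the $\omega$ in the tracer, and the $\varphi$ in $\nabla F$. For $\lambda$ indexed by labels, write $H_{k,t}\lambda=\sum_A\lambda_Ah_{k,t,A}$.

The draw is \emph{regular} if all $\|\theta_{j,i}\|^2$, and all inner products among the vectors $v,n,\nu,\omega,\varphi$, are within $D^{-1/8}$ of their expectations. By Chebyshev's inequality this has probability $1-o(1)$.

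\paragraph{The tracer.} Fix a threshold $\vartheta\in[Q^{-3},2Q^{-3}]$. At level $k$, block $i$ has the \emph{score} $\ip{\bar x_{k,1}}{\omega_{k,i}}/(2Q)$, and an admissible pair $(i,A)$ has the score $\ip{\bar x_{k,1}}{\nu_{k,i,A}}$. Let $I$ and $P$ be the sets of blocks and of pairs whose scores exceed $\vartheta$. If $|I|\ge K_0$, the tracer returns the label
\[B=I\cup\bigcup_{(i,A)\in P}U_k(A).\]
In that case the \emph{bonus} $b_k$ is the vector indexed by labels that vanishes off $B$ and has
\[b_{k,B}=Q^{-49}\prod_{\text{scores }r\text{ at level }k}\psi\big(Q^{12}|r-\vartheta|-1\big).\]
If $|I|<K_0$, the tracer returns nothing and $b_k=0$.

\paragraph{The amplifier.} Let $\Sigma_t=\mathrm{Id}+\gamma_t^2\one\one^\top$ act on vectors indexed by labels, and let $\ip\cdot\cdot_t$ and $|\cdot|_t$ be the inner product and norm that it defines. In particular, $|\cdot|_\ell$ is the Euclidean norm. Put $a_{k,1}=H_{k,1}^\top\bar x_{k,1}+b_k$ and $a_{k,t}=H_{k,t}^\top\bar x_{k,t}$ for $t>1$, where $\top$ denotes the adjoint. Define
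\begin{equation}\label{amp}
\Phi_k=\max_{\lambda_t\ge0,\ |\lambda_t|_t\le1}\ \sum_{t=1}^\ell\Big((a_{k,t}-\tau_t\one)^\top\lambda_t-\frac12|\lambda_t|_t^2\Big)+\frac14\sum_{t=1}^{\ell-1}\ip{\lambda_t}{\lambda_{t+1}}_{t+1}.
\end{equation}
Since $|\cdot|_{t+1}\le|\cdot|_t$, the objective is $\frac12$-strongly concave in the norm $(\sum_t|\lambda_t|_t^2)^{1/2}$. Denote its maximizer by $(\lambda_{k,t})_t$. The output of level $k$ consists of the weights
\[\pi_{k,A}=(a_{k,\ell,A}-\tau_\ell)_+^2,\qquad\Pi_k=\sum_A\pi_{k,A}.\]
For $k=0$, let $\pi_{0,\emptyset}=\Pi_0=1$ and let the other weights be zero.

\paragraph{The clock.} Let $\Theta_k=\psi\big(16\sum_{k'=k}^N(\Pi_{k'}-\frac14)_+^2\big)$ for $k\in[N]$. Let $\Theta_k=1$ for $k\le0$ and $\Theta_k=0$ for $k>N$. Define
\[\Psi=\int_0^s\sum_{k\in\mathbb Z}\chi(r/\Lambda-k)(1-2\Theta_k)\,dr,\qquad V(\w;\vartheta)=\frac12\|x\|^2-\sum_{k=1}^N\Phi_k+\Psi .\]
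The term $\Psi$ pulls $s/\Lambda$ toward the last completed level.

\paragraph{The inner functions.} Define $y_i(\w)$ and $\theta_i(s)$ in $(\mathbb C^D)^M$ by their $j$-th components
\[y_i(\w)_j=-\delta\sum_{k:j(k)=j}\chi\Big(\frac s\Lambda-k\Big)\sum_{A:\,i\notin U_k(A)}\frac{\pi_{k-1,A}}{1+\Pi_{k-1}}\,\iota\,\mu_{k,i,A}\,\bar x_{k,1},\qquad\theta_i(s)_j=\varpi\Big(\frac s{2\sigma}-j\Big)\theta_{j,i}.\]
A sample is $\xi=(\vartheta,Z)$. Here $\vartheta$ is uniform on $[Q^{-3},2Q^{-3}]$, and $Z$ is an independent Bernoulli variable with mean $q=16K\be^2/(\delta\sigma^2)\le1$. Finally,
\begin{equation}\label{hard}
g_i(\w;\xi)=\Big(\sqrt{G_i(\w;\vartheta)},\ \ y_i(\w)+\frac Zq\,\be\,\theta_i(s)\Big),\qquad G_i=1+2\be V-\|y_i\|^2 .
\end{equation}
Whenever $\chi(s/\Lambda-k)\ne0$, we have $\varpi(s/(2\sigma)-j(k))=1$. The cross term in $F$ is therefore $\be W$, where
\begin{equation}\label{W}
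W=\frac1m\sum_i\ip{y_i}{\theta_i}=-\delta\sum_{k=1}^N\chi\Big(\frac s\Lambda-k\Big)\sum_A\frac{\pi_{k-1,A}}{1+\Pi_{k-1}}\ip{\varphi_{k,A}}{\bar x_{k,1}} .
\end{equation}

\subsection{Properties of the Hard Instance}
From now on, $D$ is sufficiently large in terms of $m,\sigma,\epsilon$. The first two lemmas describe the objective.

\begin{lemma}\label{lem:class}
For a regular draw, the instance~\eqref{hard} satisfies Assumptions~\ref{a1}--\ref{a3}, and $\max_i\|g_i\|\le2$ on $\{F\le1\}$. For all $\w$ and $\vartheta$, we have $\|\nabla F-\be\nabla(V+W)\|\le\epsilon$.
\end{lemma}
\textbf{Remark:} The outer gradients are thus bounded by $2$ on the initial sublevel set. The hardness does not come from large residuals.

\begin{lemma}\label{lem:stat}
Fix a regular draw and a threshold $\vartheta$. If $\|\nabla F(\w)\|\le2\epsilon$ and every $\lambda_{k,t}$ has at most $Q$ nonzero entries, then $\lambda_{N,\ell}\ne0$.
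\end{lemma}

Next, we record what an algorithm has learned. A \emph{state} consists of families of labels $\cL_1,\dots,\cL_N$ and sets of blocks $S_1,\dots,S_M$, each of size at most $Q$. We set $\cL_0=\{\emptyset\}$. The \emph{data} of the state are
\[h_{k,t,A}\ \ (A\in\cL_k),\qquad\mu_{k,i,A}\ \ (A\in\cL_{k-1},\ i\notin U_k(A)),\qquad\theta_{j,i}\ \ (i\in S_j).\]
Its \emph{null vectors} are the following:
\begin{compactitem}
\item[(a)] $n_{k,t,A}$ for $A\notin\cL_k$; \ $\nu_{k,i,A}$ for $A\notin\cL_{k-1}$; \ $\omega_{k,i}$ for $i\notin S_{j(k)}$;
\item[(b)] $v_{k,t}-\gamma_t\sum_{A\in\cL_k}n_{k,t,A}-\mathbb I\{t=1\}\sum_{i\in S_{j(k)}}\omega_{k,i}$;
\item[(c)] $\omega_{k,i}-\sum_{A\in\cL_{k-1}:\,i\notin U_k(A)}\nu_{k,i,A}$ for $i\in S_{j(k)}$.
\end{compactitem}
A point is \emph{typical} for the state if $|\ip{\bar x_{k,t}}X|\le D^{-1/8}$ for every register and every null vector $X$.

\begin{lemma}\label{lem:null}
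Fix a state. A point that is a measurable function of its data is typical with probability $1-o(1)$, uniformly over such functions.
\end{lemma}

During a run, we start from the empty state and process the queries one at a time. For a query $(i,\w)$ with sample $(\vartheta,Z)$, we add to each $\cL_k$ the label returned by the tracer at level $k$, if any. If $Z=1$, we also add $i$ to the at most four sets $S_j$ with $|s/(2\sigma)-j|<2$. The query is \emph{clean} if all scores at all levels are at distance more than $2Q^{-12}$ from $\vartheta$.

\begin{lemma}\label{lem:leak}
For a regular draw, suppose that a query is clean and that its point is typical for the updated state.
\begin{compactitem}
\item[(i)] A label returned at level $k$ has the form $I\cup\bigcup_{A\in\mathcal A}U_k(A)$, where $I\subseteq S_{j(k)}$, $|I|\ge K_0$ and $\mathcal A\subseteq\cL_{k-1}$. For every $i\in I$ there is $A\in\mathcal A$ with $i\notin U_k(A)$.
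\item[(ii)] Every $\lambda_{k,t}$ is supported on $\cL_k$.
\item[(iii)] The answer is a fixed measurable function of the query, the sample, the tracer outputs, the updated state and its data.
\end{compactitem}
\end{lemma}

The last lemma shows that combining branches saves only a logarithmic factor.

\begin{lemma}\label{lem:count}
Suppose that all labels in $\cL_1,\dots,\cL_N$ have the form in Lemma~\ref{lem:leak}(i), and that $\cL_N\ne\emptyset$. Then, for every segment $j$,
\[|S_j|\ge\min\Big\{\frac m2,\ \frac{KK_0}{2\lceil\log_2(2Q)\rceil}\Big\}.\]
\end{lemma}

\section{Conclusion}
For FCCO with squared-norm outer functions, the sample complexity is $\sigma\min\{\sqrt m,\sigma\}\epsilon^{-3}$ up to a factor $\log^2(1/\epsilon)$. Linear outer gradients reduce the factor $m$ in the MSVR bound to $\sqrt m$, and no further while $m\le\sigma^2$. The lower bound concerns dimension-free guarantees, since our instances have vector-valued blocks of at least exponential dimension. It also requires the points that share a sample to be chosen before the sample is seen. Scalar blocks, and inner finite sums whose components can be revisited adaptively, are not covered.

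\appendix
\section{Proof of Lemma~\ref{lem:track}}
Condition on everything up to the choice of $\w_{t+1}$. The summands of $\br_t$ are independent, and those of block $i$ have second moment at most $\sigma^2+\|\e_t^i\|^2$. Hence
\begin{equation}\label{r}
\E\br_t=-J(\w_t)^*\e_t,\qquad\E\|\br_t\|^2\le\|J(\w_t)^*\e_t\|^2+\frac{\sigma^2+\|\e_t\|^2}{mb}.
\end{equation}
The error $\e_{t+1}$ is the sum of $\e_t$, the filtered correction, and an independent centered term of second moment at most $\|\w_{t+1}-\w_t\|^2/b$. The correction has second moment at most $\beta^2\E\|\br_t\|^2$. Its expected inner product with $\e_t$ is $-\beta\|J(\w_t)^*\e_t\|^2$. Expanding the square and using $2\beta-\beta^2\ge\beta$ proves the lemma.

\section{Proof of Theorem~\ref{thm:up}}
In this proof, $C$ denotes universal constants independent of $C_0$.

\paragraph{Tracking error.} Suppose $m\le\sigma^2$. Then $\beta\le\epsilon$, $\beta^2\sigma^2/m=\epsilon^2$, $1/b\le\beta/C_0$ and $\E\|\e_1\|^2\le\beta/C_0$. As long as $\E\|\e_t\|^2\le1$, the last two terms in Lemma~\ref{lem:track} sum to at most $3\beta\epsilon^2/C_0$. By induction, for $t\le T$,
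\begin{equation}\label{tr}
\E\|\e_{t+1}\|^2+\beta\sum_{l\le t}\E\|J(\w_l)^*\e_l\|^2\le\frac{\beta(1+3T\epsilon^2)}{C_0}\le\frac{200\beta}{C_0}\le1 .
\end{equation}
With~\eqref{r}, this also gives $\E\|\u_{t+1}-\u_t\|^2\le2\beta^2\E\|\br_t\|^2+2\epsilon^2\le C\epsilon^2$.

\paragraph{Gradient error.} Suppose that $\E F(\w_l)\le2$ for all $l\le t$, so that $\E\|\g(\w_l)\|^2\le4$. The vector that multiplies $J_i^\top$ in $\widehat\z_l$ is independent of $\xi$ given $i$ and the past. Its second moment is at most $10$ if $m\le\sigma^2$, and at most $\sigma^2+4$ otherwise. In both cases its increment has second moment at most $C\epsilon^2$. Assumptions~\ref{a2} and~\ref{a3} therefore give
\[\E\|\widehat\z_l\|^2\le C\Gamma,\qquad\E\|\widehat\z_l-\widehat\z_{l-1}\|^2\le C\Gamma\epsilon^2 .\]
Let $\bar\z_l$ be the mean of $\widehat\z_l$ over a draw. It equals $\nabla F(\w_l)+J(\w_l)^*\e_l$ in the first case and $\nabla F(\w_l)$ in the second. Between restarts, $\z_l-\bar\z_l$ is a martingale, so
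\[\E\|\z_l-\bar\z_l\|^2\le\frac{C\epsilon^2}{C_0}+\frac1\epsilon\cdot\frac{C\epsilon^3}{C_0}.\]
By~\eqref{tr}, $\sum_{l\le t}\E\|\z_l-\nabla F(\w_l)\|^2\le C/C_0$. For large $C_0$, the Cauchy--Schwarz inequality yields $\sum_{l\le t}\E\|\z_l-\nabla F(\w_l)\|\le T\epsilon/20$.

\paragraph{Descent.} We have $\|\nabla F(\w')-\nabla F(\w)\|\le(1+\|\g(\w)\|)\|\w'-\w\|$. A normalized step thus satisfies
\[F(\w_{l+1})\le F(\w_l)-\eta\|\nabla F(\w_l)\|+2\eta\|\z_l-\nabla F(\w_l)\|+\frac{\eta^2}2(1+\|\g(\w_l)\|).\]
Summing over $l\le t$ gives
\[\E F(\w_{t+1})+\eta\sum_{l\le t}\E\|\nabla F(\w_l)\|\le1+\frac{\eta T\epsilon}{10}+\frac32\eta^2T\le2 .\]
The hypothesis $\E F(\w_l)\le2$ therefore propagates to all $l$. Since $F\ge0$, the output has expected gradient norm at most $2/(\eta T)\le\epsilon$.

\paragraph{Cost.} The draws cost $\O(\Gamma\epsilon^{-3})$ queries. If $m\le\sigma^2$, the updates~\eqref{est} cost $\O(mbT)=\O(\sqrt m\sigma\epsilon^{-3})$. The initial table costs $\O(\sqrt m\sigma^3/\epsilon)$, which is no larger because $\sigma\le1/\epsilon$.

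\section{Proof of Lemma~\ref{lem:class}}
\paragraph{Consequences of regularity.} Given all the $v$, the summands of $\varphi_{k,A}$ are independent. Coordinatewise, they have conditional mean $e^{-1/2}\sin v_{k,1}$ and second moment at most $3K\le3m$. There are at least $m/2$ of them. Moreover, $\E[v\sin v]=e^{-1/2}$ for a standard Gaussian $v$, and $1/(2e)>1/6$. Regularity therefore gives
\begin{equation}\label{reg}
\|\theta_{j,i}\|^2\le4K,\quad\|\varphi_{k,A}\|\le3,\quad\ip{\varphi_{k,A}}{h_{k,1,\emptyset}}\ge\tfrac16\sqrt{1+\gamma_1^2},\quad H_{k,t}^\top H_{k,t}=\Sigma_t+o(1).
\end{equation}
For each $k$, the vectors $\sqrt K\omega_{k,i}$ and $\nu_{k,i,A}$ together have Gram matrix $\mathrm{Id}+o(1)$.

\paragraph{The bonus and the amplifier.} Since $\|\bar x_{k,1}\|\le8$, the squares of the scores at one level sum to at most $C$. Hence
\begin{equation}\label{few}\text{at most }CQ^6\text{ scores at one level exceed }Q^{-3}/2 .\end{equation}
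Only these scores can give non-constant factors in $b_k$. The bonus vanishes near every point at which $I$ or $P$ changes, so it is smooth. Its value and its first two derivatives are bounded by $CQ^{-49}(Q^6Q^{12})^2\le Q^{-4}$.

By strong concavity, the gradient of~\eqref{amp} in $(a_{k,t})_t$ is the maximizer, which is $2$-Lipschitz from the dual norm to the norm $(\sum_t|\lambda_t|_t^2)^{1/2}$. By~\eqref{reg}, it follows that $\nabla\Phi_k$ is $C$-Lipschitz and that $\|\nabla_{x_{k,t}}\Phi_k\|\le2$. Also, $\Phi_k\le\sum_t(2\|x_{k,t}\|+1)$. Changing $\vartheta$ changes $\Phi_k$ and $\nabla\Phi_k$ by at most $CQ^{-4}$.

\paragraph{The weights and the clock.} The map $a\mapsto\big((a_A)_+^2/(1+\sum_B(a_B)_+^2)\big)_A$ from $\ell_2$ to $\ell_1$ is bounded by $1$. Its derivative is bounded by $C$ and is $C$-Lipschitz. The entries of each $\mu$ have modulus one, and at most two of the factors $\chi(s/\Lambda-k)$ are nonzero. Thus the functions $y_i$ and $W$, their derivatives, and the Lipschitz constants of their derivatives are all bounded by $C\delta$. For $W$ we use~\eqref{W} and~\eqref{reg}.

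The function $\Theta_k$ varies only where $\sum_{k'\ge k}(\Pi_{k'}-\frac14)_+^2\le\frac1{16}$, and the summands depend on separate registers. Hence $\nabla\Theta_k$ is bounded by $C$ and is $C$-Lipschitz. For $k\in[N]$, the coefficient of $\Theta_k$ in $\Psi$ lies in $[-2\Lambda,0]$. Therefore $\nabla\Psi$ is bounded by $CN\Lambda$ and is $CN\Lambda$-Lipschitz. The integrand of $\Psi$ lies in $[-1,1]$, equals $-1$ for $r\le0$, and equals $1$ for $r\ge\Lambda(N+1)$. So $\Psi\ge-\Lambda(N+1)$.

\paragraph{The assumptions.} We have shown that $V\ge-CN(\ell+\Lambda)$ and that $\nabla V$ is $CN\Lambda$-Lipschitz. By~\eqref{budget}, $G_i\ge1/2$ and $\nabla G_i$ is $C\delta$-Lipschitz. Since $G_i$ is nonnegative, this implies $\|\nabla G_i\|^2\le C\delta G_i$. Consequently $\nabla\sqrt{G_i}$ is bounded by $C\sqrt\delta$ and is $C\delta$-Lipschitz. As $N\le Q$, changing $\vartheta$ changes $G_i$ and $\nabla G_i$ by at most $Q^{-3}$.

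Next, $\|\theta_i(s)\|^2\le16K$, and the first two derivatives of $\theta_i$ are bounded by $C\sqrt K/\sigma$. The term $Z\be\theta_i(s)/q$ thus has variance at most $16K\be^2/q=\delta\sigma^2$. Its first two derivatives have uniform bounds whose mean square is at most $CK\be^2/(q\sigma^2)\le C\delta$. Assumptions~\ref{a2} and~\ref{a3} follow for small $\delta$.

For any fixed $\vartheta$,
\[\|g_i\|^2=1+2\be V+2\be\ip{y_i}{\theta_i}+\be^2\|\theta_i\|^2+\big[(\E\sqrt{G_i})^2-G_i\big].\]
Since $K\le2/\epsilon$, the last three terms sum to at most $1/2$ in absolute value for small $\epsilon$. As $V(0;\vartheta)=0$, we get $F(0)\le1$. We also get $\|g_i\|^2\le2F+1$.

Finally, write $G_i',G_i''$ for $G_i$ at two independent thresholds. Then $\nabla(\E\sqrt{G_i})^2=\E[\sqrt{G_i''/G_i'}\,\nabla G_i']$. We have $|\sqrt{G_i''/G_i'}-1|\le Q^{-3}/G_i'$ and $\|\nabla G_i'\|\le C\sqrt{G_i'}$, so the bracket above has gradient at most $CQ^{-3}$. The gradient of $\be^2\|\theta_i\|^2$ is at most $C\be^2K/\sigma\le C\be^2$. Averaging over $i$ proves the last claim.

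\section{Proof of Lemma~\ref{lem:stat}}
By Lemma~\ref{lem:class}, $\|\nabla(V+W)\|\le3\epsilon/\be\le\kappa$. The function $\Psi$ depends only on the clock and on the last register of each level. The bounds in the preceding proof thus give
\[\|x_{k,1}\|\le2+C\delta<4,\qquad\|x_{k,t}\|\le2+C\delta+CN\Lambda<1/\epsilon .\]
Hence all truncations are the identity near $\w$.

\paragraph{An optimality condition.} Fix a level $k$ and drop its index. Terms with a register index outside $[\ell]$ are omitted. If $u\ge0$ has at most $Q$ nonzero entries, then
\begin{equation}\label{sparse}
|u|_{t+1}\le|u|_t\le2|u|_{t+1},\qquad\tau_t\one^\top u\le2\kappa|u|_t .
\end{equation}
Take such a $u$ with $|u|_t=1$, and suppose that $|\lambda_t|_t<1$. Then $u$ is a feasible direction for $\lambda_t$ in~\eqref{amp}. As the bonus is nonnegative,
\[\ip{x_t}{H_tu}-\ip{\lambda_t}u_t+\tfrac14\ip{\lambda_{t-1}}u_t+\tfrac14\ip u{\lambda_{t+1}}_{t+1}\le2\kappa .\]
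Stationarity gives $\|x_t-H_t\lambda_t+\nabla_{x_t}(\Psi+W)\|\le\kappa+Q^{-4}$. Moreover, $-\nabla_{x_t}\Psi$ is a nonnegative combination of the vectors $h_{t,A}$, so its inner product with $H_tu$ is at least $-o(1)$. Using~\eqref{reg}, we obtain
\begin{equation}\label{kkt}
-\ip{\nabla_{x_t}W}{H_tu}+\tfrac14\ip{\lambda_{t-1}}u_t+\tfrac14\ip u{\lambda_{t+1}}_{t+1}\le4\kappa .
\end{equation}
The first term is at least $-C\delta$, and the other two are nonnegative.

\paragraph{Every level is full or empty.} Take $u$ proportional to $\lambda_{t-1}$ or to $\lambda_{t+1}$, when these are nonzero. By~\eqref{sparse} and~\eqref{kkt}, $|\lambda_t|_t<1$ implies $|\lambda_{t\pm1}|_{t\pm1}\le C\delta<1/4$. So either $|\lambda_t|_t=1$ for all $t$, and we call the level \emph{full}, or $|\lambda_t|_t<1/4$ for all $t$, and we call it \emph{empty}.

The vector $\lambda_\ell$ is the Euclidean projection of $(a_\ell-\tau_\ell\one+\frac14\lambda_{\ell-1})_+$ onto the unit ball. Since $\lambda_{\ell-1}\ge0$ and $|\lambda_{\ell-1}|_\ell\le1$, a full level has $\Pi_k\ge9/16$, and an empty level has $\Pi_k\le1/16$.

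\paragraph{The last level is full.} Let $k_*$ be the last full level, or $0$ if there is none. Then $\Theta_k=\mathbb I\{k\le k_*\}$, so $\partial_s\Psi=2\psi(s/\Lambda-k_*)-1$. Stationarity gives $|\partial_s\Psi|\le\kappa+C\delta\le1/2$. Thus $s/\Lambda\in(k_*,k_*+1)$ and $\chi(s/\Lambda-k_*-1)\ge1/4$.

Suppose $k_*<N$. Apply~\eqref{kkt} to the empty level $k_*+1$, with $t=1$ and $u$ supported on the label $\emptyset$. We have $\Pi_{k_*}/(1+\Pi_{k_*})\ge1/3$. By~\eqref{W} and~\eqref{reg}, the first term of~\eqref{kkt} is at least $\delta\cdot\frac14\cdot\frac13\cdot\frac16>4\kappa$, a contradiction. So level $N$ is full.

\section{Proof of Lemma~\ref{lem:null}}
We first show that every null vector has conditional mean zero given the data. In (a), the vectors $n$ and $\nu$ are independent of the data. For $i\notin S_j$, the vector $\zeta_{j,i}$ is independent of the data and of all $\alpha$ and $v$, which handles $\omega$.

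For (b) and (c), fix one coordinate and a real $r$, and consider these transformations of the hidden variables:
\begin{compactitem}
\item For (b), add $r$ to $v_{k,t}$, and subtract $\gamma_tr$ from $n_{k,t,A}$ for $A\in\cL_k$.
\item For (c), add $r$ to $\alpha_{k,i}$, and also to $\nu_{k,i,A}$ for every $A\in\cL_{k-1}$ with $i\notin U_k(A)$.
\end{compactitem}
In addition, for each key $\theta_{j(k),i}$ in the data that involves the shifted $v_{k,1}$ or $\alpha_{k,i}$, subtract $K^{-1/2}(e^{\iota r}-1)e^{\iota(\alpha_{k,i}+v_{k,1})}$ from $\zeta_{j(k),i}$, using the values before the shift.

Each resulting map $T_r$ fixes the data. It is triangular and preserves Lebesgue measure. If $\mathsf p$ is the joint density and $\phi$ is a bounded function of the data, then $\int\phi\cdot(\mathsf p\circ T_r)$ is constant in $r$. The Gaussian tails allow differentiation at $r=0$, which shows that $\partial_r\log(\mathsf p\circ T_r)|_{r=0}$ has conditional mean zero. In the two cases this derivative is
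\[-v_{k,t}+\gamma_t\sum_{A\in\cL_k}n_{k,t,A}+\mathbb I\{t=1\}\sum_{i\in S_{j(k)}}\omega_{k,i}\qquad\text{and}\qquad\omega_{k,i}-\sum_{A\in\cL_{k-1}:\,i\notin U_k(A)}\nu_{k,i,A},\]
as required.

Now let $X$ be a null vector, and let $\bar x$ be a function of the data with $\|\bar x\|\le2/\epsilon$. Given the data, the coordinates of $X$ are independent and centered. Therefore
\[\E\ip{\bar x}X^2=\frac1{D^2}\,\E\sum_l\bar x_l^2X_l^2\le\frac4{\epsilon^2D}\,\E\max_lX_l^2\le\frac4{\epsilon^2}\sqrt{\frac{\E X_1^4}D}.\]
By Markov's inequality, $|\ip{\bar x}X|>D^{-1/8}$ has probability $\O(D^{-1/4})$. The numbers of registers and null vectors do not depend on $D$, so a union bound finishes the proof.

\section{Proof of Lemma~\ref{lem:leak}}
Fix a level $k$. Write $\cL=\cL_k$ and $S=S_{j(k)}$, and drop the index $k$ from the vectors.

\paragraph{Part (i).} By the null vectors (a), $I\subseteq S$, and every $(i,A)\in P$ has $A\in\cL_{k-1}$. If $i\in I$, then by (c) the scores of the admissible pairs $(i,A)$ with $A\in\cL_{k-1}$ sum to at least $2Q\vartheta-o(1)>Q\vartheta$. There are at most $Q$ such pairs, so one of them belongs to $P$.

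\paragraph{Part (ii).} Put $\varrho_t=\gamma_t^2/(1+|\cL|\gamma_t^2)$, which is nonincreasing in $t$. We claim that
\begin{equation}\label{irr}
a_{t,B}-\tau_t<\varrho_t\sum_{A\in\cL}(a_{t,A}-\tau_t)\qquad\text{for all }t\text{ and all }B\notin\cL .
\end{equation}
The bonus is supported on $\cL$, so (a) gives $a_{t,B}=\gamma_t\ip{\bar x_t}{v_t}+o(1)$. Let $Y=\sum_{i\in S}\ip{\bar x_1}{\omega_i}$. By (b), the left side of~\eqref{irr} minus the right side, multiplied by $1+|\cL|\gamma_t^2$, equals
\[-\tau_t+\mathbb I\{t=1\}\big(\gamma_1Y-\gamma_1^2\one^\top b_k\big)+o(1).\]
This is negative if $t>1$ or if $Y\le\kappa$.

Suppose $Y>\kappa$. The blocks in $S\setminus I$ contribute at most $Q\cdot2Q\vartheta\le\kappa/2$ to $Y$. Hence
\[\frac\kappa2<\Big\langle\bar x_1,\sum_{i\in I}\omega_i\Big\rangle\le9\sqrt{|I|/K},\]
so $|I|\ge K_0$ and the tracer returns a label. As the query is clean, $\gamma_1\one^\top b_k=Q\ge9\sqrt Q\ge Y$. This proves~\eqref{irr}.

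Let $\lambda$ maximize~\eqref{amp} among vectors supported on $\cL$. Slater's condition gives multipliers $\upsilon_t\ge0$ for the constraints $\frac12|\lambda_t|_t^2\le\frac12$. For any label $A$, the derivative of the Lagrangian in $\lambda_{t,A}$ is
\[\Delta_{t,A}=a_{t,A}-\tau_t+\Big(\Sigma_t\big(\tfrac14\lambda_{t-1}-(1+\upsilon_t)\lambda_t\big)\Big)_A+\tfrac14(\Sigma_{t+1}\lambda_{t+1})_A ,\]
and $\Delta_{t,A}\le0$ for $A\in\cL$. For every $u$ supported on $\cL$ and every $B\notin\cL$,
\[(\Sigma_tu)_B=\gamma_t^2\one^\top u=\varrho_t\sum_{A\in\cL}(\Sigma_tu)_A .\]
We apply this identity to the last two terms of $\Delta_{t,B}$. Since $\varrho_{t+1}\le\varrho_t$ and $\Sigma_{t+1}\lambda_{t+1}\ge0$, inequality~\eqref{irr} gives $\Delta_{t,B}\le\varrho_t\sum_{A\in\cL}\Delta_{t,A}\le0$. So $\lambda$ satisfies the optimality conditions of the full problem, and it is the unique maximizer.

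\paragraph{Part (iii).} At a clean query, each bonus is locally constant and is determined by the tracer output. By (ii), the value and the gradient of $\Phi_k$ can be computed from the problem restricted to $\cL_k$, which involves only the data. By~\eqref{irr} with $t=\ell$, the weights $\pi_{k,A}$ with $A\notin\cL_k$ vanish near the query. Hence the values and derivatives of $\Psi$ and $y_i$ also involve only the data. Finally, every key that enters $Z\theta_i(s)$ or its derivative has been added to the state.

\section{Proof of Lemma~\ref{lem:count}}
Every label at level $k$ requires a label at level $k-1$, so all $\cL_k$ are nonempty. Fix a segment $j$. By induction from its first level, all its labels are subsets of $S_j$. We may assume $|S_j|\le m/2$. Then $U_k(A)=A$ for $A\in\cL_{k-1}$ at every level $k$ of the segment except the first. At these levels, each $B\in\cL_k$ has a subset $I(B)$ of size at least $K_0$ such that every $i\in I(B)$ has a \emph{parent} $A\in\cL_{k-1}$ with $A\subseteq B\setminus\{i\}$.

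Let $r=\lceil\log_2(2Q)\rceil$, and let the levels $k$ and $k-r$ lie in the segment. Start at $B\in\cL_k$. Pick a uniform element of $I(B)$, move to its parent, and repeat until $r$ steps have been made. The labels visited are nested, and each picked element lies in $B$ but not in the final label.

Fix $B'\in\cL_{k-r}$ with $|B\setminus B'|\le K_0/2$. The walk can end at $B'$ only if all $r$ picks lie in $B\setminus B'$, which has probability at most $2^{-r}\le1/(2Q)$. There are at most $Q$ such labels. Hence some walk ends at a label $B'\subseteq B$ with $|B\setminus B'|>K_0/2$.

We apply this repeatedly, starting from the last level of the segment. Since every label has at least $K_0$ elements,
\[|S_j|\ge K_0+\frac{K_0}2\Big\lfloor\frac{K-1}r\Big\rfloor\ge\frac{KK_0}{2r}.\]

\section{Proof of Theorem~\ref{thm:low}}
Treat the output as one more query, with a fresh sample. The number of queries is then at most $\mathcal N=1+c\sigma K\epsilon^{-3}L^{-2}\le Q$. We draw the hidden vectors at random and run the algorithm whenever the draw is regular.

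\paragraph{All queries are clean.} The points of a call are chosen before its threshold is drawn. By~\eqref{few}, a given query fails to be clean at a given level with probability at most $CQ^6\cdot Q^{-12}\cdot Q^3$. Since $N\le Q$, all queries are clean except with probability $C/Q$.

\paragraph{All queries are typical.} Condition on the algorithm's random bits and on the sequence of samples, which are independent of the hidden vectors. A \emph{script} is a list of at most $Q$ increasing states, together with tracer outputs for each query. The number of scripts is finite and independent of $D$.

For a fixed script and any draw, run the algorithm with answers computed from the script by the function in Lemma~\ref{lem:leak}(iii), returning zero if that function is undefined. Each query point of this scripted run is a function of the data of the corresponding state. By Lemma~\ref{lem:null} and a union bound, with probability $1-o(1)$ every point of every scripted run is typical for its state.

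Suppose that this event holds, that the draw is regular, and that all real queries are clean. Consider the script produced by the real run. If the real and scripted runs agree before a query, then they use the same point, which is typical. Their answers then agree by Lemma~\ref{lem:leak}(iii). By induction, all real queries are typical.

\paragraph{Counting keys.} On the same event, suppose that $\|\nabla F(\widehat\w)\|\le2\epsilon$. Lemma~\ref{lem:leak}(ii) and Lemma~\ref{lem:stat} imply $\cL_N\ne\emptyset$ in the final state. We apply Lemma~\ref{lem:leak}(i) and Lemma~\ref{lem:count}. Since $m\ge K^2/4$, there is a universal $c_2>0$ with
\begin{equation}\label{many}\sum_j|S_j|\ge\frac{c_2MK^2}L .\end{equation}
On the other hand, a query adds at most four elements to the sets $S_j$, and only if its call has $Z=1$. So $\E\sum_j|S_j|\le4q\mathcal N$. Recall that $q=16K\be^2/(\delta\sigma^2)$ and $M\ge c_1/(2\epsilon\sigma L)$. By Markov's inequality, \eqref{many} has probability at most
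\[\frac{4q\mathcal NL}{c_2MK^2}\le C'\,\frac{\mathcal N\epsilon^3L^2}{\sigma K}\le C'(c+\epsilon^3L^2)\le\frac1{10},\]
where $C'$ is universal and $c$ is small enough.

Hence, with probability at least $9/10-C/Q-o(1)\ge3/4$, the draw is regular and $\|\nabla F(\widehat\w)\|>2\epsilon$. Some fixed regular draw therefore has failure probability at least $3/4$. By Lemma~\ref{lem:class}, it satisfies Assumptions~\ref{a1}--\ref{a3}, which completes the proof.

\end{document}
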